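# Honest Average-Coverage Intervals for Regression Functions with Categorical and Continuous Data When Cells Outnumber Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study confidence sets for a regression function of categorical and continuous regressors when the number of cells $N$ may exceed the sample size $n$. The sets use a pilot estimate from an independent sample and must cover the regression function at a randomly drawn regressor value. We give a procedure that does so in finite samples, for every design and error law, provided residuals are bounded and the pilot's error lies in a known Hölder ball in the continuous regressors. It is optimal in two respects. First, let $N=n^\gamma$, with $\gamma>1$ not a critical value, and let the design density be bounded above and below and not too rough. We find the smallest attainable expected length, including its constant, in the worst case over models with a given limiting distribution of design density and pilot error. The constant solves a moment problem whose order falls in steps as $\gamma$ grows. Second, when the occupied cells are not known in advance, the known threshold $N\approx n^2$ for intervals of vanishing length fails. It becomes $n^{1+1/(2k)}$, where $k$ is the degree at which a Christoffel function of the cell probabilities strictly crosses the non-coverage level. The exponent is $3/2$ for equally likely cells, and $1.1$ for exponentially distributed cell probabilities at the 95% level.

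**Keywords:** Discrete variables, sparse cells, honest inference, average coverage, moment problems.

## 1 Introduction and Background

Economic datasets often contain so many categorical regressors that most cells are empty. Racine and Li (2004), building on Aitchison and Aitken (1976), showed how to estimate a regression function in this situation by smoothing across cells, and their application has more cells than observations. Their normal approximation, however, holds the number of cells fixed, as does that of Hall, Li and Racine (2007). It therefore does not say how wide a confidence interval must be in the setting that motivates the method.

Smoothing borrows from other cells, and a cell with no observations may be unlike all the others. Informative coverage at each point is thus impossible unless the cells are assumed to be related. A workable requirement is coverage at a regressor value drawn from the population. Criteria of this type are used by Cai, Low and Ma (2014) and by Armstrong, Kolesár and Plagborg-Møller (2022).

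The closest earlier results are those of Barber (2020) and Lee and Barber (2021). For a binary response and non-atomic regressors, Barber obtains an explicit, approximately attainable lower bound on length, which does not vanish as $n$ grows. Lee and Barber show that vanishing length is possible when the effective number of support points is small relative to $n^2$, and not otherwise. Their bounds hold up to constants and make no use of smoothness, and their construction takes a conjectured support as an input. Two questions remain. How short can an interval be between the extremes of few cells and no repeated cells? And what happens when nobody knows which cells are occupied?

We address both questions with one procedure. Throughout, residuals are bounded and the pilot's error lies in a known Hölder ball within each cell. The procedure is valid with no further assumptions.

For the first question we obtain the exact asymptotic constant, in a local minimax sense. This requires that the cells outnumber the observations by a non-critical power of $n$, and that the design density be bounded above and below and not too rough. For balanced designs the result also covers fewer cells, provided the pilot beats the frequency estimator by a non-critical power of $n$. For example, take a balanced design and a pilot error that vanishes polynomially and has the low-order moments of a normal variable. The best 95% critical value is then $\infty$, $4.47$, $2.68,\dots$, according to which of an explicit sequence of thresholds the model has crossed. The familiar $1.96$ is the limit of this sequence.

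For the second question we show that the exponent $2$ depends on knowing the support. Without that knowledge, and with cell probabilities of a common order, the critical exponent is at most $3/2$. It depends on both the confidence level and the dispersion of the cell probabilities.

We borrow several ideas. Armstrong et al. (2022) obtain critical values by maximizing non-coverage subject to second and fourth moments; our results determine when no method can improve on such a calculation. Optimizing over a confidence region for a latent distribution is the localization approach of Ignatiadis and Wager (2022). Our lower bounds use moment matching, as in Lepski, Nemirovski and Spokoiny (1999).¹

Section 2 gives the procedure and the main theorems. Section 3 evaluates the bounds in special cases, and Section 4 concludes. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

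¹ The link between repeated observations of a cell and moments of the cell probabilities is developed by Raskhodnikova, Ron, Shpilka and Smith (2009), Valiant (2011) and Wu and Yang (2016). Batu and Canonne (2017) show that testing uniformity on an unknown support of size $N$ takes about $N^{2/3}$ observations, which is the counterpart of our exponent $3/2$. Zeng, Balakrishnan, Han and Kennedy (2024) study treatment effects with many cells.

## 2 Honest Inference With Discrete and Continuous Variables

Let $X=(X^d,X^c)$, where $X^d$ takes values in a finite or countable set $\mathcal D$ of cells and $X^c\in[0,1]^p$, $p\ge0$. Let $g(x)=E[Y|X=x]$. Let $\mu$ be a pilot estimate computed from an independent sample, for instance a cross-validated kernel estimate. We treat $\mu$ as fixed and write

$$e=Y-\mu(X),\qquad r(x)=g(x)-\mu(x). \tag{2.1}$$

Fix $s,B>0$, and let $s_0$ be the largest integer strictly below $s$.

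**(A1)** (i) $\{X_i,Y_i\}_{i=1}^n$ are i.i.d. with law $P$, and $|e|\le1$. (ii) In each cell, $r(x^d,\cdot)$ takes values in $[-1,1]$, its partial derivatives of orders $1,\dots,s_0$ are bounded by $B$, and those of order $s_0$ are Hölder with exponent $s-s_0$ and constant $B$.

Let $\mathcal P$ be the class of all such laws. It places no restriction on the design or on how cells differ from one another.

Fix $\alpha\in(0,1)$ and let $X_0$ be a fresh draw of $X$. A possibly randomized set $\tilde C(x)$, with Lebesgue measure $|\tilde C(x)|$, is *honest* if

$$\Pr\{g(X_0)\in\tilde C(X_0)\}\ge1-\alpha\quad\text{for all }P\in\mathcal P. \tag{2.2}$$

We also consider bands $\mu\pm\tilde w$ of constant width. For a law $H$ on $\mathbb R$, define

$$q_\alpha(H)=\min\{w:H[-w,w]\ge1-\alpha\},\qquad \ell_\alpha(H)=\inf\Big\{\int\psi(y)\,dy:\ 0\le\psi\le1,\ \int\psi\,dH\ge1-\alpha\Big\}.$$

Thus $\ell_\alpha(H)$ is the expected length of the shortest randomized set with probability $1-\alpha$. It is convex, hence continuous, in $\alpha\in(0,1)$. Let $H_P$ be the law of $r(X)$ under $P$. A half-width $\tilde w$ is *honest with confidence $1-\delta$* if

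$$\Pr\{\tilde w\ge q_\alpha(H_P)\}\ge1-\delta\quad\text{for all }P\in\mathcal P. \tag{2.3}$$

With probability at least $1-\delta$, the band then covers $g$ for at least a fraction $1-\alpha$ of the population.

We now describe the procedure. Let $n\ge3$, $L=\lceil\log n\rceil$ and $n_0=n/(2L)$. Form $L$ disjoint groups of observations whose sizes are independent Poisson variables with mean $n_0$. For a dyadic $h$, divide each cell into cubes of side $h$, called *boxes*.

Take a basis $\{\phi_a\}$ for the polynomials of degree at most $2s_0$ that integrate to zero on the unit cube. Scale it so that $|\phi_a|\le1$, and transport it to each box. A *mark* is one of the variables $e$, $\phi_a(X)$ or $e\phi_a(X)$. If $s\le1$ or $p=0$, the only mark is $e$.

Let $n_{Ai}$ be the number of observations from group $i$ in box $A$. Let $\hat u_{Ai}$ be their average of a mark $u$, set to zero if there are none. With $[\,\cdot\,]_1$ denoting truncation to $[-1,1]$, define

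$$S_{tj}(u)=\sum_A\ \prod_{i=1}^t\min\Big(\frac{n_{Ai}}K,1\Big)\prod_{i=1}^j\Big[\frac{\hat u_{Ai}}\tau\Big]_1 . \tag{2.4}$$

We compute (2.4) for all marks, all $1\le t\le L$ and $0\le j\le t$, and all $h,\tau,1/K$ in $\{2^{-l}:0\le l\le L^2\}$. This gives $J=O(L^8)$ statistics. Put $\delta_n=2Je^{-L^2/2}$, which vanishes faster than any power of $n$.

Let $\bar S_{tj}$ be $S_{tj}$ rounded to the nearest integer, and define

$$\mathcal Q=\Big\{Q\in\mathcal P:\ |\bar S_{tj}(u)-E_QS_{tj}(u)|\le L\sqrt{E_QS_{t0}}+L^2\ \text{ for all }J\text{ statistics}\Big\}. \tag{2.5}$$

Expectations here treat the Poisson groups as drawn from an unlimited sample. Rounding gives $\mathcal Q$ countably many possible values, so no question of measurability arises.

Among functions $\psi:[-1,1]\to[0,1]$ with $\int\psi\,dH_Q\ge(1-\alpha)/(1-\delta_n)$ for all $Q\in\mathcal Q$, choose $\hat\psi$ with integral within $\delta_n$ of the infimum. With $U$ an independent uniform variable on $[0,1]$, report

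$$\hat C(x)=\mu(x)+\{y:\hat\psi(y)>U\},\qquad \hat w=\sup_{Q\in\mathcal Q}q_\alpha(H_Q), \tag{2.6}$$

where an empty supremum is zero. If the group sizes add up to more than $n$, or if $\delta_n>\alpha$, report $[\mu(x)-1,\mu(x)+1]$ and $\hat w=1$ instead.

**Theorem 2.1** *Under (A1), for every $n\ge3$ and every $\mathcal D$, the set $\hat C$ is honest and $\hat w$ is honest with confidence $1-\delta_n$.*

To study length we let the model change with $n$. For finite $\mathcal D$, let $P_0$ be the uniform law on $\mathcal D\times[0,1]^p$.

**(A2)** (i) $\mathcal D$ has $N=n^{\gamma+o(1)}$ elements. The error scale is either $\Delta=1$, in which case we set $b=0$, or $\Delta=n^{-b+o(1)}$ with $b>0$. Moreover $\kappa=\gamma+bp/s>0$. (ii) Under $P_n\in\mathcal P$, $X$ has a density $f$ with respect to $P_0$. For some constant $C$, we have $C^{-1}\le f\le C$ and $|r|\le C\Delta$. The density is Lipschitz in $x^c$ with constant at most $n^{b/s+o(1)}$. (iii) For $X\sim P_0$, the law of $(f(X),r(X)/\Delta)$ converges weakly to a law $\Pi$.

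We call such a sequence *regular with limit $\Pi$*. The procedure does not use $b$, $\Delta$ or $\Pi$. We write $(W,R)$ for a pair with law $\Pi$, and call the design *balanced* if $W\equiv1$.

The data reveal only certain moments of $\Pi$. For integers $0\le j\le t$, define

$$\omega(t,j)=\kappa-(t-j)(\kappa-1)_+-j(\kappa-1+2b)_+,\qquad \mathcal I=\{(t,j):\omega(t,j)>0\}, \tag{2.7}$$

and let $T=\sup\{j:(j,j)\in\mathcal I\}$. To interpret (2.7), note that an error of size $\Delta$ can vary freely across about $M=n^\kappa$ regions. When $\kappa>1$, about $M(n/M)^t$ sets of $t$ observations share a region, and a product of $j$ of their residuals has mean of order $\Delta^j$. The squared signal-to-noise ratio is therefore about $n^{\omega(t,j)}$.

Let $\mathcal R=[-1,1]$ if $b=0$, and $\mathcal R=\mathbb R$ otherwise. For a law $\Pi'$ of $(W,R)$ on $[0,\infty)\times\mathcal R$, call $E[W^tR^j]$, $(t,j)\in\mathcal I$, its *$\mathcal I$-moments*. Its error distribution is $H_{\Pi'}(\cdot)=E[W\mathbf 1(R\in\cdot)]/E[W]$.

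Let $\mathcal M$ be the set of all probability laws that are weak limits of $H_{\Pi_i}$, where the $\Pi_i$ are compactly supported and their $\mathcal I$-moments converge to those of $\Pi$. Define

$$\ell^*_\alpha=\sup_{H\in\mathcal M}\ell_\alpha(H),\qquad q^*_\alpha=\sup_{H\in\mathcal M}q_\alpha(H). \tag{2.8}$$

**Theorem 2.2** *Along every regular sequence with limit $\Pi$,*

*(i) $\limsup E|\hat C(X_0)|/\Delta\le\ell^*_\alpha$;*

*(ii) $\Pr\{\hat w\le\Delta w\}\to1$ for every $w>\lim_{\alpha'\uparrow\alpha}q^*_{\alpha'}$.*

By monotonicity, the limit in (ii) equals $q_\alpha^*$ for all but countably many $\alpha$. The next theorem shows that neither constant can be improved.

**Theorem 2.3** *Let (A2)(i) hold, and let $\Pi$ be compactly supported in $(0,\infty)\times\mathcal R$ with $E[W]=1$. Suppose that either*

*(a) $\kappa>1$ and no $\omega(t,j)$ is zero, or*

*(b) $W\equiv1$, $b>0$, $\kappa+2b>1$ and no $\omega(j,j)$ is zero.*

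*Then the following hold.*

*(i) For any sequence of honest sets $\tilde C$, there is a regular sequence with limit $\Pi$ along which $\liminf E|\tilde C(X_0)|/\Delta\ge\ell^*_\alpha$.*

*(ii) For any sequence of half-widths $\tilde w$ that are honest with confidence $1-\delta$, and any $w<q^*_\alpha$, there is a regular sequence with limit $\Pi$ along which $\liminf\Pr\{\tilde w>\Delta w\}\ge1-\delta$.*

The competitors in (i) may know $\Delta$ and $\Pi$, may recenter the pilot, and may vary the shape of the set with $x$. Under (a) or (b), the minimax expected length is therefore $\{\ell^*_\alpha+o(1)\}\Delta$ whenever $\ell^*_\alpha$ is finite, and one procedure attains it for all $\Delta$ and $\Pi$. Note that $\kappa>1$ whenever $\gamma>1$.

### The Case in Which the Occupied Cells Are Not Known

Under (A2) every cell is occupied, so the number of occupied cells is known. If $\gamma<2$ and the pilot is consistent, we may take $b=0$ and $R\equiv0$. Inequality (A.2) below then shows that $\mathcal M$ contains only the point mass at zero, so the length vanishes. This agrees with Lee and Barber (2021).

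With many categorical regressors, however, the population may occupy a small and unknown part of the possible combinations. We model this by letting $\mathcal D$ be infinite.

**(A3)** $\mathcal D$ is countably infinite, and $N=n^{\gamma+o(1)}$ with $\gamma>1$. Under $P_n\in\mathcal P$, let $W$ be $N$ times the probability of the cell containing $X$. Then $W$ converges, in distribution and in all moments, to a law $\nu$ on $(0,\infty)$ with finite moments.

Nothing is assumed about the distribution of $X^c$. The Christoffel function of $\nu$ at zero is

$$\Lambda_k=\inf\Big\{\int\pi^2d\nu:\ \pi\text{ a polynomial of degree at most }k,\ \pi(0)=1\Big\}. \tag{2.9}$$

**Theorem 2.4** *(i) Suppose that $\Lambda_k<\alpha$ and $1<\gamma<1+1/(2k)$. Along every sequence satisfying (A3) with $E[r(X)^2]\to0$, we have $E|\hat C(X_0)|\to0$ and $\hat w\to0$ in probability.*

*(ii) Suppose that $\Lambda_k>\alpha$ and $\gamma>1+1/(2k+2)$. For any sequence of honest sets $\tilde C$, there is a sequence satisfying (A3), with $r\equiv0$, along which*

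$$\liminf E|\tilde C(X_0)|\ge2(1-\alpha/\Lambda_k).$$

If $\Lambda_k<\alpha<\Lambda_{k-1}$, the critical exponent is thus exactly $1+1/(2k)$. Since $\Lambda_0=1$, vanishing length can never be guaranteed for $\gamma>3/2$, even with a perfect pilot.

For equally likely cells $\Lambda_1=0$, and the exponent is $3/2$. For exponentially distributed cell probabilities, $\nu$ has density $we^{-w}$. Its orthonormal (Laguerre) polynomial of degree $i$ has squared value $i+1$ at zero. Hence

$$\Lambda_k=\Big\{\sum_{i=0}^k(i+1)\Big\}^{-1}=\frac2{(k+1)(k+2)}.$$

As $\Lambda_5<0.05<\Lambda_4$, the exponent at the 95% level is $1.1$.

## 3 Explicit Critical Values

The set $\mathcal M$ has a simple description in the leading cases.

**Proposition 3.1** *Let $\Pi$ be the limit of a regular sequence, and let $H=H_\Pi$.*

*(i) If $\kappa+2b\le1$, then $\mathcal M=\{H\}$.*

*(ii) If $b>0$ and $T\le1$, then $\ell^*_\alpha=q^*_\alpha=\infty$.*

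*(iii) If $W\equiv1$, $b=0$ and $\gamma>1$, then $\mathcal M$ consists of the laws on $[-1,1]$ with the same first $T$ moments as $H$. Here $T$ is the largest integer strictly below $\gamma/(\gamma-1)$.*

*(iv) If $W\equiv1$, $b>0$ and $T\in\{2k,2k+1\}$ with $k\ge1$, then $\mathcal M$ consists of the laws with the same first $2k-1$ moments as $H$ and no larger moment of order $2k$.*

Part (i) includes the case of $N$ proportional to $n$ with an inconsistent pilot. There our sets are asymptotically as short as those calibrated from the true error distribution $H$. Part (iii) shows that, with more cells, one moment is lost at each of the exponents $\dots,5/4,4/3,3/2,2$.

For a vanishing error, (2.7) shows that $T\ge j$ if and only if

$$b<b_j=\frac{s\{j-(j-1)\gamma\}}{2sj+(j-1)p}. \tag{3.1}$$

The threshold $b_2$ corresponds to the rate $(N/n^2)^{s/(4s+p)}$, which for $p=0$ is that of Lee and Barber (2021). As $j\to\infty$ the thresholds approach the rate $(N/n)^{s/(2s+p)}$ of the frequency estimator. For $\gamma=0$, $p=1$ and even $j$, they are the rates for estimating $L_j$ norms in Lepski et al. (1999).

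Consider case (iv) with $\alpha<1/3$, and let $H$ have the first $2k$ moments of a standard normal variable.

For $k=1$, Chebyshev's inequality gives $q^*_\alpha=\alpha^{-1/2}$, which is approached by symmetric three-point laws. Also $\ell^*_\alpha=\frac43\alpha^{-1/2}$. The function $\psi(y)=(1-\alpha y^2)_+$ gives the upper bound. It is attained by the law with mass $1-3\alpha$ at zero and the rest uniform on $[-\alpha^{-1/2},\alpha^{-1/2}]$.

For $k=2$, Cantelli's inequality applied to $R^2$ gives $(q^*_\alpha)^2=1+\sqrt{2(1-\alpha)/\alpha}$. This is approached by symmetric laws under which $R^2$ takes two values.

As $k\to\infty$, the method of moments shows that $q^*_\alpha$ tends to the normal critical value. Table 1 collects these results.

Table 1: Optimal 95% critical values for a balanced design, $b>0$ and normal moments.

| Error exponent | $T$ | $q^*_{0.05}$ |
|---|---|---|
| $b>b_2$ | 0, 1 | $\infty$ |
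| $b_4<b<b_2$ | 2, 3 | 4.47 |
| $b_6<b<b_4$ | 4, 5 | 2.68 |
| limit as $\kappa+2b\downarrow1$ | $\to\infty$ | 1.96 |

## 4 Concluding Remarks

When cells outnumber observations, an honest interval rests on the cells that happen to be observed more than once. Under the conditions of Theorem 2.3, these cells reveal finitely many moments of the design and the pilot's error, and those moments determine the optimal length exactly. If the occupied cells are unknown, the repeated cells must also establish that they represent most of the population. This lowers the number of cells that can be tolerated.

Our results leave several matters open.

1. The lower bound at the critical exponents, and for unbalanced designs with $\kappa\le1$.
2. The exact constant when the occupied cells are unknown.
3. Implementation. The region (2.5) is conservative in small samples, and we have not studied how to compute (2.6) efficiently.

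## Appendix A

Constants $C$ and $c$ do not depend on $n$ and may change from line to line. We use the following consequence of (2.7): if $(t,j)\in\mathcal I$, then $(t',j')\in\mathcal I$ whenever $j'\le j$ and $j'\le t'\le t$.

### Proof of Theorem 2.1

Imagine that the groups are drawn from an unlimited sample. This changes nothing except when the trivial interval is reported, and that interval always covers.

The summands in (2.4) are then independent and lie in $[-1,1]$. Their second moments add up to at most $v_P=E_PS_{t0}$. Bernstein's inequality (Boucheron, Lugosi and Massart (2013), Theorem 2.10) gives

$$\Pr\{|S_{tj}-E_PS_{tj}|>\sqrt{2v_Px}+x/3\}\le2e^{-x}.$$

Take $x=L^2/2$ and allow $1/2$ for rounding. A union bound gives $\Pr\{P\in\mathcal Q\}\ge1-\delta_n$. On this event $\hat w\ge q_\alpha(H_P)$ and $\int\hat\psi\,dH_P\ge(1-\alpha)/(1-\delta_n)$. The last integral is the coverage given the data, so both claims follow. ∎

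We record a consequence. If $P,Q\in\mathcal Q$, the statistics with $j=0$ give $|v_Q-v_P|\le L(\sqrt{v_Q}+\sqrt{v_P})+2L^2$, whence $\sqrt{v_Q}\le\sqrt{v_P}+2L$. Therefore

$$|E_QS_{tj}(u)-E_PS_{tj}(u)|\le2L\sqrt{v_P}+4L^2\quad\text{for all }J\text{ statistics}. \tag{A.1}$$

We say that $Q\in\mathcal P$ is *close* to $P$ if (A.1) holds. For large $n$, outside an event of probability at most $\delta_n+e^{-n/6}$, the procedure uses (2.6) and every member of $\mathcal Q$ is close to the true law. On the exceptional event the length is at most $2$.

### Proof of Theorem 2.2

By Proposition 3.1(ii) we may assume that $b=0$ or $T\ge2$. The set $\mathcal M$ is convex, since $(1,0)\in\mathcal I$ forces $E_{\Pi_i}[W]\to1$. It is closed by a diagonal argument. It is clearly tight if $b=0$. If $T\ge2$, tightness follows from

$$H_{\Pi'}\{|R|>y\}\le\frac{(E[W^2R^2])^{1/2}}{y\,E[W]}. \tag{A.2}$$

Hence $\mathcal M$ is weakly compact.

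(i) Fix $\ell>\ell^*_\alpha$. Let $\Psi$ be the convex set of continuous $\psi:\mathbb R\to[0,1]$ with integral at most $\ell$. For each $H\in\mathcal M$, continuity in $\alpha$ gives an $\alpha'<\alpha$ with $\ell_{\alpha'}(H)<\ell$. Approximation in $L_1(H+\text{Lebesgue})$ then gives a $\psi\in\Psi$ with $\int\psi\,dH>1-\alpha$.

The map $H\mapsto\sup_\Psi\int\psi\,dH$ is lower semicontinuous, so its minimum over $\mathcal M$ exceeds $1-\alpha$. For a function that is affine and continuous in each argument, on two convex sets of which one is compact, the minimum and supremum can be interchanged (Sion (1958)). Thus a single $\psi\in\Psi$ satisfies $\min_{\mathcal M}\int\psi\,dH>1-\alpha$.

By Lemma B.1, for large $n$ we have $\int\psi(y/\Delta)\,dH_Q(y)\ge(1-\alpha)/(1-\delta_n)$ for every $Q$ close to $P_n$. Consequently

$$E|\hat C(X_0)|\le\Delta\ell+\delta_n+2(\delta_n+e^{-n/6})=\Delta\{\ell+o(1)\}.$$

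(ii) Choose $\alpha'<\alpha$ with $w>q^*_{\alpha'}$. Every $H\in\mathcal M$ gives mass at least $1-\alpha'$ to the open interval $(-w,w)$. By Lemma B.1 and the portmanteau theorem, $q_\alpha(H_Q)\le\Delta w$ for large $n$ and all $Q$ close to $P_n$. ∎

### Proof of Theorem 2.3

Call $(\Pi^0,\Pi^1)$ a *matched pair* if both laws are compactly supported in the interior of $[0,\infty)\times\mathcal R$ and have identical $\mathcal I$-moments. In case (b) we also require $W\equiv1$ under both. Fix such a pair and write $H^1=H_{\Pi^1}$.

*Two priors.* If $b=0$ or $p=0$, let the boxes be the cells and put $\xi_1=\xi_2=1$. Otherwise use boxes of side $h\asymp\Delta^{1/s}L^2$. Choose smooth functions $\xi_1,\xi_2$ from the unit cube to $[0,1]$ such that:

- both vanish near the boundary, and their derivatives of order $i$ are $O(L^i)$;
- $\xi_1=1$ on the support of $\xi_2$;
- $\xi_2=1$ outside a set of volume $O(1/L)$.

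Transport these functions to each box. In all cases there are $M=n^{\kappa+o(1)}$ boxes.

Under prior $z\in\{0,1\}$, draw $(W_A,R_A)$ independently from $\Pi^z$. On box $A$ set

$$\tilde f=1+(W_A-1)\xi_1,\qquad r=\Delta R_A\xi_2.$$

Let $f=\tilde f/\int\tilde f\,dP_0$, and let $e=\pm1$ with conditional mean $r$. When $r$ is not constant within cells, its derivatives and Hölder constant in (A1) are $O(\Delta(L/h)^s)=o(1)$. So the resulting law belongs to $\mathcal P$ for large $n$. It also satisfies (A2)(ii). Since $M\to\infty$, the law of $(f,r/\Delta)$ converges in prior probability to that of $(W/E[W],R)$ under $\Pi^z$.

Consider a Poisson process with intensity $C_0n\tilde f(x)\{1+er(x)\}$ relative to $P_0$ and a fair sign, where the constant $C_0$ ensures $C_0\tilde f\ge2$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form the required sample. Put $m=C_0n/M$. Lemma B.4 gives two facts:

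1. The laws of the process under the two priors differ by $o(1)$ in total variation.
2. Under either prior, the joint law of $(W_A,R_A)$ and the process is within $o(1)$ of the product of its marginals, uniformly in $A$.

*Part (i).* Let $\psi_n^z(y)$ be the probability under prior $z$ that $\mu(X')+\Delta y\in\tilde C(X')$, where $X'\sim P_0$ is independent of everything else. By fact 1, $\sup_y|\psi^1_n-\psi^0_n|\to0$.

Outside a set of $P_0$-measure $o(1)$, we have $r=\Delta R_A$ and $f=W_A/E[W]+o_p(1)$. Moreover $f$ is bounded. Fact 2 therefore gives

$$\Pr{}_1\{g(X_0)\in\tilde C(X_0)\}=\int\psi^1_n\,dH^1+o(1),$$

$$\Pr{}_0\{\mu(X_0)+\Delta y\in\tilde C(X_0)\}=\psi^0_n(y)+o(1)\quad\text{uniformly in }y.$$

Let $I$ be a bounded interval that supports $H^1$. Honesty implies $\int_I\psi_n^0\,dH^1\ge1-\alpha-o(1)$. Hence

$$E_0\big|\{y\in I:\mu(X_0)+\Delta y\in\tilde C(X_0)\}\big|=\int_I\psi^0_n(y)\,dy+o(1)\ge\ell_\alpha(H^1)-o(1). \tag{A.3}$$

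The variable on the left is bounded. We may therefore restrict prior 0 to an event, of probability tending to one, on which the law of $(f,r/\Delta)$ is within $o(1)$ of its limit. Some $P_n$ in this event satisfies (A.3).

Now apply this to the matched pairs of Lemma B.3, letting their index increase slowly enough with $n$. The resulting sequence is regular with limit $\Pi$ and satisfies (i).

*Part (ii).* By the portmanteau theorem, $q_\alpha$ is lower semicontinuous under weak convergence. If $q_\alpha(H^1)>w$, then $q_\alpha(H_P)>\Delta w$ with probability tending to one under prior 1. Honesty and fact 1 give $\Pr_0\{\tilde w>\Delta w\}\ge1-\delta-o(1)$. We select $P_n$ and use Lemma B.3 as before. ∎

### Proof of Theorem 2.4 (i)

Note that $k\ge1$. Use the statistics with $K=\tau=1$ and mark $e$. Put $m=n_0/N\to0$. For a law $Q$, let

$$w_A=(1-e^{-n_0Q(A)})/m,\qquad \bar r_A=E_Q[e|A].$$

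With $W_A=NQ(A)$, we have $W_A-mW_A^2/2\le w_A\le W_A$, and

$$E_QS_{tj}=Nm^t\cdot N^{-1}\sum_Aw_A^t\bar r_A^j.$$

For $t\le2k+1$, the factor $Nm^t$ grows like a positive power of $n$. Under $P_n$ the normalized sums are bounded. By (A.1), they have the same limits under any $Q_n$ close to $P_n$ as under $P_n$. The case $(t,j)=(1,0)$ shows that, for each fixed $h$,

$$\sum_A|Q_n(A)-w_A/N|\to0. \tag{A.4}$$

First take $h=1$, so that boxes are cells. Under $Q_n$, the measure placing mass $w_A/N$ at $w_A$ has moments of orders $0,\dots,2k$ converging to those of $\nu$. Choose $\pi$ of degree at most $k$ with $\pi(0)=1$ and $\int\pi^2d\nu<\alpha$. Markov's inequality for $\pi^2$, with (A.4), yields $\eta>0$ and $\alpha_1<\alpha$ such that the cells with $Q_n(A)\le\eta/N$ have total probability at most $\alpha_1+o(1)$. There are at most $N/\eta$ other cells.

Now fix a dyadic $h$. Under $P_n$ we have $N^{-1}\sum_Aw_A^2\bar r_A^2\le E[Wr^2]\to0$, so this sum also vanishes under $Q_n$. Summing over the boxes in the other cells, (A.4) and the Cauchy–Schwarz inequality give

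$$\sum Q_n(A)|\bar r_A|\le o(1)+(\eta h^p)^{-1/2}\Big(N^{-1}\sum_Aw_A^2\bar r_A^2\Big)^{1/2}\to0.$$

Finally, $|r-\bar r_A|\le Ch^{\min(s,1)}$ on $A$, and $h$ is arbitrary. For every $\epsilon>0$, therefore, $Q\{|r|>\epsilon\}\le\alpha_1+o(1)$ uniformly over $Q$ close to $P_n$. Both conclusions follow from (2.6). ∎

### Proof of Theorem 2.4 (ii)

*A law with mass at zero.* Since $\Lambda_k>0$, the law $\nu$ has more than $k$ support points. Gaussian quadrature for the measure $w\,\nu(dw)$ supplies nodes $w_1,\dots,w_k>0$ and weights $c_i>0$ that integrate polynomials of degree at most $2k-1$ exactly (Szegő (1975), Section 3.4). Place mass $c_i/w_i$ at $w_i$ and the remainder at zero. For $k=0$, place all the mass at zero.

The result has the same moments as $\nu$ up to order $2k$. Its mass at zero equals $\int\prod_i(1-w/w_i)^2d\nu\ge\Lambda_k$, so it is a probability law. Its moment of order $2k+1$ falls short of that of $\nu$ by $D=\int w\prod_i(w-w_i)^2d\nu\ge0$.

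Add mass $Da^{-2k-1}$ at a large point $a$ and renormalize. Also condition $\nu$ on $[1/a,a]$, and apply Lemma B.2 on $[1,2]$. We obtain laws $\nu^0,\nu^1$ with identical moments up to order $2k+1$. Apart from an atom of $\nu^1$ at zero, of mass $\beta$, both are compactly supported in $(0,\infty)$. As $a\to\infty$, we have $\nu^0\to\nu$ in distribution and in all moments, and $\liminf\beta\ge\Lambda_k$.

*Two priors.* Under prior $z$, generate cells from a Poisson process with intensity $N\nu^z(dw)/w$ on $(0,\infty)$. Give a cell at $w$ the weight $w/N$ and $r=0$. Under prior 1, add $n^3$ *light* cells of weight $\beta/n^3$ each. In these cells $r$ is constant, with independent values uniform on $[-1,1]$.

Draw the labels of all cells independently and uniformly from a finite subset of $\mathcal D$, so large that they are distinct with probability tending to one. Let $X^c$ be uniform and $e=\pm1$. The total weight tends to one in probability, and we normalize it to obtain a member of $\mathcal P$.

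As before, we generate the sample from a Poisson process, here with intensity $2n$ times the weights. With probability tending to one, no light cell is observed twice. Outside events of vanishing probability, the process is determined by the numbers of cells observed exactly $t$ times, together with independent labels, continuous regressors and fair signs whose law is the same under both priors. These numbers are independent Poisson variables with means

$$\varphi^z_t=2n\int e^{-mw}\frac{(mw)^{t-1}}{t!}\,\nu^z(dw),\qquad m=2n/N,\quad t\ge1.$$

Expanding the exponential and using the matched moments gives

$$\sum_t|\varphi^1_t-\varphi^0_t|\le Cnm^{2k+2}\to0.$$

Hence the two laws of the data differ by $o(1)$ in total variation.

*Length.* Under either prior, $X_0$ falls in an unobserved cell with probability tending to one, and its label is then a fresh uniform draw. Under prior 1, the conditional probability that this cell is light, given the model and the data, tends to $\beta$. In an unobserved light cell, $r(X_0)$ is uniform on $[-1,1]$ and independent of $X_0$ and the data. Honesty therefore gives

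$$1-\alpha\le1-\beta+\frac\beta2\,E_0\big|\tilde C(X_0)\cap[\mu(X_0)-1,\mu(X_0)+1]\big|+o(1).$$

The expectation is thus at least $2(1-\alpha/\beta)-o(1)$. Under prior 0 we have $r\equiv0$, and the distribution and moments of $W$ converge in probability to those of $\nu^0$. We select $P_n$ as after (A.3) and let $a$ increase slowly. ∎

### Proof of Proposition 3.1

Let $\Pi_i$ be a sequence as in the definition of $\mathcal M$, with $H_{\Pi_i}\to H'$.

(i) Every pair $(t,j)$ is in $\mathcal I$. All moments of $(W,WR)$ therefore converge to those of a compactly supported law, so $(W,WR)$ converges in distribution. Since $W$ is uniformly integrable and positive in the limit, $H'=H$.

(ii) Only moments with $j\le1$ are restricted. They are unchanged if we add to $R$ an independent variable uniform on $[-a,a]$. The new error law has density at most $1/(2a)$, and $a$ is arbitrary.

(iii) If $T=1$, the moment $E[WR]$ fixes the mean of $H'$. If $T\ge2$, then $W\to1$ in $L_2$. As $E[W^T]\to1$, the convergence also holds in $L_T$. Since $|R|\le1$, we get $E[W^jR^j]-E[WR^j]\to0$ for $j\le T$, which gives the stated moments. For the converse take $W\equiv1$ and $R\sim H'$.

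(iv) Again $W\to1$ in $L_2$, so $WR$ converges in distribution to $H'$. Its moments up to order $2k$ converge to those of $H$. Uniform integrability gives the equalities, and Fatou's lemma gives the inequality.

Conversely, let $H'$ satisfy these conditions, with shortfall $D\ge0$ in moment $2k$. Condition $H'$ on $[-i,i]$, and let $D_i$ be the resulting signed shortfall in moment $2k+1$. Add mass $D/(2a_i^{2k})$ at each of $\pm a_i$, add mass $|D_i|/a_i^{2k+1}$ at $\operatorname{sign}(D_i)a_i$, and renormalize. Choose $a_i\to\infty$ with $D_i/a_i\to0$. These compactly supported laws converge to $H'$, and their moments up to order $2k+1$ converge to those of $H$. Taking $W\equiv1$ shows that $H'\in\mathcal M$. ∎

## Appendix B

**Lemma B.1** *Let $P_n$ be regular with limit $\Pi$, let $b=0$ or $T\ge2$, and let $Q_n$ be close to $P_n$. Then the laws of $r(X)/\Delta$ under $Q_n$ are tight, and all their weak limit points belong to $\mathcal M$.*

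Proof: Fix a finite set $\mathcal I_0\subset\mathcal I$ that contains $(1,0)$, and also $(2,0)$ and $(2,2)$ if $b>0$. We construct finitely supported laws $\Pi_n$ whose $\mathcal I_0$-moments converge to those of $\Pi$, and for which $H_{\Pi_n}$ is tight and has the same limit points as the laws in the lemma. A diagonal argument over $\mathcal I_0$ then completes the proof.

*Step 1: Tuning.* For a small $\epsilon>0$, choose dyadic values

$$h\asymp n^{-b/s-\epsilon},\qquad K\asymp n^\epsilon\max(1,m),$$

where $M=Nh^{-p}$ and $m=n_0/M$. Let $\tau$ be the smallest dyadic number that is at least $\min\{1,n^\epsilon(\Delta+m^{-1/2})\}$.

For a law $Q$, put $W_A=MQ(A)$ and $\bar u_A=E_Q[u|A]$, and define

$$w_A=\frac{E\min(n_{A1},K)}m\le W_A,\qquad \rho_A(u)=\frac{E\{\min(n_{A1},K)\,\tau[\hat u_{A1}/\tau]_1\}}{E\min(n_{A1},K)},$$

with $\rho_A=0$ if $Q(A)=0$. Write $\langle\cdot\rangle$ for the average over the $M$ boxes. Independence of the groups gives

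$$E_QS_{tj}(u)=v_0\,\tau^{-j}\langle w^t\rho(u)^j\rangle,\qquad v_0=M(m/K)^t. \tag{B.1}$$

*Step 2: Truncation.* If $\tau=1$, then $\rho_A(u)=\bar u_A$. If $\tau<1$, then $m\tau^2\ge n^{2\epsilon}$ and $\tau\ge n^\epsilon\Delta$. In that case consider a box with $W_A\ge1/L$. By the Poisson and Hoeffding tail bounds, $n_{A1}\ge m/(2L)$ and $|\hat u_{A1}-\bar u_A|\le\tau/4$, except with probability at most $3\exp(-cn^{2\epsilon}/L)$.

The quantity $\rho_A(u)$ is an expectation under a reweighted law whose density is at most $2K$. Under that law $\hat u_{A1}$ has mean $\bar u_A$. Hence, uniformly over such boxes,

$$|\bar u_A|\le\tau/2\ \Rightarrow\ \rho_A(u)=\bar u_A+o(\Delta),\qquad |\bar u_A|>\tau/2\ \Rightarrow\ |\rho_A(u)|\ge\tau/5. \tag{B.2}$$

*Step 3: Moments under $P_n$ and $Q_n$.* Under $P_n$, the $W_A$ are bounded above and below. Since $(x-K)_+\le x(x-1)/K$ for integers $x\ge0$, we have $W_A-w_A\le mW_A^2/K\to0$.

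The oscillation of $f$ on a box is $o(1)$ by (A2). That of $r$ is at most $C\Delta(h/\Delta^{1/s})^{\min(s,1)}=o(\Delta)$. For $s\le1$ this is immediate. For $s>1$, the Taylor polynomial at any point is $O(\Delta)$ on a cube of side $\Delta^{1/s}$ containing that point, so the gradient there is $O(\Delta^{1-1/s})$.

These facts and (B.2) show that, under $P_n$ and for $(t,j)\in\mathcal I_0$,

$$\langle w^t(\rho(e)/\Delta)^j\rangle\to E_\Pi[W^tR^j]. \tag{B.3}$$

Since each $\phi_a$ integrates to zero on a box, they also show that

$$\langle w^2\rho(\phi_a)^2\rangle\to0,\qquad\langle w^2\rho(e\phi_a)^2\rangle=o(\Delta^2), \tag{B.4}$$

where for the marks $\phi_a$ we use $\tau=1$.

Now $v_0=n^{\kappa-t(\kappa-1)_++O(\epsilon)}$ and $(\tau/\Delta)^2=n^{(\kappa-1+2b)_+-(\kappa-1)_++O(\epsilon)}$. Thus

$$v_0(\Delta/\tau)^{2j}=n^{\omega(t,j)+O(\epsilon)}.$$

For small $\epsilon$ this grows like a positive power of $n$ throughout $\mathcal I_0$. Also $v_{P_n}=O(v_0)$ and $\Delta\le\tau$. Dividing (A.1) by $v_0(\Delta/\tau)^j$ shows that (B.3) holds under $Q_n$. If $b>0$, the pairs $(2,0)$ and $(2,2)$ show in the same way that (B.4) holds under $Q_n$.

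*Step 4: Passing from boxes to points.* We now work under $Q_n$. Let $\Pi_n$ be the law of $(w_A,\rho_A(e)/\Delta)$ for a uniformly chosen box. Since $w_A\le W_A$ and $\langle w\rangle\to1=\langle W\rangle$, the weights $w_A/M$ and $Q_n(A)$ differ by $o(1)$ in total variation. Let $A$ be the box containing $X$. It remains to prove that

$$\rho_A(e)=O_p(\Delta),\qquad r(X)=\rho_A(e)+o_p(\Delta). \tag{B.5}$$

If $b=0$, then $\tau=1$ and $r$ oscillates by $o(1)$ on each box, so (B.5) holds.

Let $b>0$. From $\langle w|\rho|\rangle\le\langle w^2\rho^2\rangle^{1/2}$ we obtain $\rho_A(e)=O_p(\Delta)$, $\rho_A(\phi_a)=o_p(1)$ and $\rho_A(e\phi_a)=o_p(\Delta)$. The boxes with $W_A<1/L$ have total probability at most $1/L$. By (B.2), therefore,

$$\bar e_A=\rho_A(e)+o_p(\Delta),\qquad E[\phi_a|A]=o_p(1),\qquad E[(r-\bar e_A)\phi_a|A]=o_p(\Delta). \tag{B.6}$$

Let $\pi$ be a Taylor polynomial of $r-\bar e_A$ of degree $s_0$ on $A$, with supremum norm $\|\pi\|$. Its remainder is $O(h^s)=o(\Delta)$. Expand $\pi^2$ and $\pi$ in the basis $\{1,\phi_a\}$, and note that $E[r-\bar e_A|A]=0$. The second and third relations in (B.6) give, respectively,

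$$E[\pi^2|A]\ge\{c-o_p(1)\}\|\pi\|^2,\qquad E[\pi^2|A]=E[\pi(r-\bar e_A)|A]+o(\Delta)\|\pi\|=o_p(\Delta)\|\pi\|.$$

Hence $\|\pi\|=o_p(\Delta)$, which proves (B.5). ∎

**Lemma B.2** *Fix finitely many monomials and a compact rectangle with nonempty interior. Suppose that the corresponding moments of two sequences of laws differ by $o(1)$. Then, for large $i$, they can be made equal by mixing each law, with weight $\epsilon_i\to0$, with a law on the rectangle.*

Proof: The nonconstant monomials, centered under the uniform law, are linearly independent. So every sufficiently small vector is the difference between the moments of the uniform law and those of a law with a positive polynomial density. Let $d_i$ be the vector of discrepancies. If $d_i\ne0$, take $\epsilon_i=|d_i|^{1/2}$ and apply this fact to $(1-\epsilon_i)d_i/\epsilon_i$. ∎

**Lemma B.3** *Under the conditions of Theorem 2.3 there are matched pairs $(\Pi^0_i,\Pi^1_i)$ such that $\Pi^0_i\to\Pi$, the supports of $\Pi^0_i$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$, and $\liminf\ell_\alpha(H_{\Pi^1_i})\ge\ell^*_\alpha$. The same statement holds with $q$ in place of $\ell$.*

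Proof: If $b>0$ and $T\le1$, pair $\Pi$ with the laws in the proof of Proposition 3.1(ii). Otherwise, by a diagonal argument, it suffices to reach $\ell_\alpha(H)$ and $q_\alpha(H)$ for each $H\in\mathcal M$.

In case (a), $\mathcal I$ is finite. Take a sequence $\Pi_i$ that defines $H$, and add to $W$ a sufficiently small positive constant, depending on $i$. Apply Lemma B.2 to $\Pi$ and $\Pi_i$ on $[1,2]\times[-\frac12,\frac12]$. In case (b), take the sequence with $W\equiv1$ from the proof of Proposition 3.1(iv), and apply Lemma B.2 to $R,\dots,R^T$. In both cases we obtain pairs with equal $\mathcal I$-moments, $\Pi^0_i\to\Pi$ and $H_{\Pi^1_i}\to H$.

In both members of each pair, replace $R$ by $(1-2\zeta)R+\zeta V$, where $0<\zeta<1/2$ and $V$ is an independent uniform variable on $[-1,1]$. The $\mathcal I$-moments remain equal, because lowering $j$ keeps $(t,j)$ in $\mathcal I$. The supports now lie in the required interior.

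Let $H^\zeta$ be the corresponding transform of $H$. For fixed $\zeta$, the transformed error laws converge to $H^\zeta$ in total variation, by Scheffé's lemma. Their values of $\ell_\alpha$ thus have lower limit at least $\ell_\alpha(H^\zeta)$. Moreover $\ell_\alpha(H^\zeta)\ge(1-2\zeta)\ell_\alpha(H)$, because $y\mapsto E\psi((1-2\zeta)y+\zeta V)$ has integral $(1-2\zeta)^{-1}\int\psi$.

Letting $\zeta$ decrease slowly to zero proves the claim for $\ell$. The claim for $q$ follows from lower semicontinuity. ∎

**Lemma B.4** *Facts 1 and 2 in the proof of Theorem 2.3 hold.*

Proof: The boxes are independent. After rescaling, the data in one box form a Poisson process with intensity $m\theta$ relative to the uniform law on $[0,1]^p\times\{-1,1\}$, where

$$\theta=1+(W-1)\xi_1+\Delta WR\,\xi_2e,\qquad c\le\theta\le C.$$

In case (a), $m\to0$ and the box is empty with probability $1-O(m)$. In case (b), $m\Delta^2\to0$ and the law of the box has $\chi^2$ divergence $O(m\Delta^2)$ from the law with $\theta=1$. This proves fact 2.

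The likelihood relative to $\theta=1$ is $p_\theta=e^{m(1-\int\theta)}\prod\theta$, where the product runs over the points of the process. Let $F_z=E_z[p_\theta]$ and $\theta_*=\exp(E_0\log\theta)$. By Jensen's inequality, for large $n$,

$$F_0\ge p_{\theta_*}\exp\Big\{-m\int(E_0\theta-\theta_*)\Big\}\ge p_{\theta_*}/2.$$

Indeed, the exponent is $O(m)$ in case (a) and $O(m\Delta^2)$ in case (b).

The exponential formula for Poisson processes gives

$$\int\frac{p_\theta p_{\theta'}}{p_{\theta_*}}=\exp\Big\{m\int\frac{(\theta-\theta_*)(\theta'-\theta_*)}{\theta_*}\Big\}.$$

Expanding the exponential, with norms taken in the tensor powers of $L_2(1/\theta_*)$, we obtain

$$\chi^2(F_1\|F_0)\le2\int\frac{(F_1-F_0)^2}{p_{\theta_*}}=2\sum_{t\ge1}\frac{m^t}{t!}\big\|(E_1-E_0)(\theta-\theta_*)^{\otimes t}\big\|^2. \tag{B.7}$$

In case (a), write $\theta-\theta_*=u_0+Wu_1+\Delta WRu_2$, where the $u_i$ are bounded nonrandom functions. A term of the $t$th tensor power with $j$ factors $u_2$ has coefficient $\Delta^jW^{t'}R^j$ for some $j\le t'\le t$. It cancels in (B.7) if $(t,j)\in\mathcal I$. Hence (B.7) is at most $C\sup_{(t,j)\notin\mathcal I}m^t\Delta^{2j}$.

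For each pair outside $\mathcal I$, we have $Mm^t\Delta^{2j}=n^{\omega(t,j)+o(1)}\to0$. Choose $t_0$ with $(t_0,0)\notin\mathcal I$. All pairs with $t\ge t_0$ are dominated by that one, and finitely many pairs remain. So (B.7) is $o(1/M)$.

In case (b), $\theta-\theta_*=\Delta(u_0+Ru_2)$ with bounded nonrandom $u_0,u_2$. The terms with $t\le T$ cancel, and (B.7) is $O((m\Delta^2)^{T+1})=o(1/M)$.

In both cases the divergence over all $M$ boxes is at most $\{1+o(1/M)\}^M-1\to0$, which proves fact 1. ∎
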